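\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Second order equations with convex potential]{Nonexistence and generic existence for second order evolution equations with convex potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Cauchy problem for $u''+\gamma(t)u'+\nabla\Phi(u)=g(t)$, where $\Phi$ is a convex function of class $C^1$ on a Hilbert space. In infinite dimension we construct a strongly convex $\Phi$ for which, with $g=0$ and any damping $\gamma$, a dense set of initial data admits no local solution. This answers in the negative the general existence question for $u''+\partial\Phi(u)\ni g$, which goes back to Brezis. The gradient of $\Phi$ may have any concave modulus of continuity $\omega$ with $\int_0^1(r\omega(r))^{-1/2}dr<\infty$, and this condition is sharp. In the opposite direction we prove, for every $C^1$ convex potential bounded from below, that a unique local solution exists for a dense set of initial data, and that the problem is globally well posed for a generic choice of the initial data and of the integrable source.
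\end{abstract}
\maketitle

\section{Introduction and statement of the main results}

Throughout, $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its inner product and $|\cdot|$ is its norm. We consider the Cauchy problem
\begin{equation}
u''(t)+\gamma(t)u'(t)+\nabla\Phi(u(t))=g(t),\qquad u(0)=u_0,\quad u'(0)=u_1. \tag{E}
\end{equation}
Our standing assumptions are that $\Phi:H\to\R$ is convex, of class $C^1$ and bounded from below, that $\gamma\in L^1_{loc}(\R^+,\R^+)$, and that $g\in L^1(\R^+,H)$. A \emph{solution on $[0,T]$} is a function $u\in W^{2,1}(0,T;H)$ which takes the initial values and satisfies the equation almost everywhere. A \emph{local solution} is a solution on $[0,T]$ for some $T>0$. A \emph{global solution} is a solution on $[0,T]$ for every $T>0$.

Much is known about the behavior of global solutions at infinity. We refer to Alvarez \cite{Al} and to Haraux and Jendoubi \cite{HJ} for constant damping, and to \cite{ACPR,BM2} for vanishing damping. Cabot and Frankel \cite{CF}, May \cite{M}, and Balti and May \cite{BM1} treated the semilinear hyperbolic equation
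\begin{equation}\label{hyp}
u''(t)+\gamma(t)u'(t)+Au(t)+f(u(t))=g(t)
\end{equation}
in a Hilbert triple $V\hookrightarrow H\hookrightarrow V'$. Here $A:V\to V'$ is linear, continuous, symmetric, nonnegative and semi-coercive, and $f$ is the gradient of a $C^1$ convex function $F$. Problem (E) corresponds to $V=H$. The convergence theorems of \cite{BM1} require no regularity of $F$ beyond $C^1$, but the existence of the solution is one of their hypotheses. Our purpose is to decide whether this hypothesis is automatically satisfied.

For the first order inclusion $u'+\partial\Phi(u)\ni g$, convexity and lower semicontinuity suffice for existence and uniqueness \cite{Br}. The corresponding existence question for
\begin{equation}\label{brezis}
u''+\partial\Phi(u)\ni g
\end{equation}
goes back to Brezis \cite{Br}. Schatzman \cite{Sc} proved existence in finite dimension, allowing $u''$ to be a measure, and showed that uniqueness may fail; see \cite{ACR} for the damped case. In infinite dimension, existence has been obtained under additional compactness assumptions, for instance by Maruo \cite{Ma}, and it is classical for locally Lipschitz gradients. For general continuous vector fields, Peano's theorem is known to fail in infinite dimension \cite{Di,Yo,Go,HaJo}, even with a prescribed modulus of continuity violating Osgood's condition \cite{Sh}. Those examples say nothing about (E), since for first order equations monotonicity of the operator rules them out. To our knowledge the question was open for $C^1$ convex potentials.

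Our first theorem shows that the answer is negative, already for small perturbations of the harmonic oscillator. We call \emph{modulus} a continuous, concave, nondecreasing function $\omega:\R^+\to\R^+$ which vanishes at $0$ and only there.

\begin{theorem}\label{th1}
Assume that $\dim H=\infty$. Let $\varepsilon>0$ and let $\omega$ be a modulus such that
\begin{equation}\label{nonosg}
\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}<\infty .
\end{equation}
There exist $\Psi\in C^1(H)$ and a dense subset $\mathcal B$ of $H\times H$ with the following properties.
\begin{enumerate}
\item[(i)] The function $\Psi+\frac\varepsilon2|\cdot|^2$ is convex, and for all $u,v\in H$,
\[
|\Psi(u)|+|\nabla\Psi(u)|\le\varepsilon,\qquad|\nabla\Psi(u)-\nabla\Psi(v)|\le\varepsilon\,\omega(|u-v|).
\]
\item[(ii)] Let $\kappa\geq\varepsilon$, $\Phi=\frac\kappa2|\cdot|^2+\Psi$ and $g=0$. For every $\gamma$ and every $(u_0,u_1)\in\mathcal B$, problem (E) has no local solution.
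\end{enumerate}
\end{theorem}

One may take $\omega(r)=r|\log r|^{3}$ near $0$. The gradient of $\Phi$ is then locally H\"older continuous with every exponent less than $1$. The conclusion does not depend on the notion of solution adopted for \eqref{brezis}. Indeed, when $\Phi$ is of class $C^1$, the measure solutions of \cite{Sc} and the continuous distributional solutions belong to $W^{2,1}$.

Condition \eqref{nonosg} is the exact threshold.

\begin{theorem}\label{th2}
Assume that $\dim H=\infty$ and let $\omega$ be a modulus. Let $\mathcal C_\omega$ be the class of potentials which satisfy the standing assumptions and, for some constant $C$,
\[
|\nabla\Phi(u)-\nabla\Phi(v)|\le C\big(|u-v|+\omega(|u-v|)\big)\quad\forall u,v\in H.
\]
For each $\gamma$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The integral in \eqref{nonosg} is infinite.
\item[(ii)] For all $\Phi\in\mathcal C_\omega$ and all $(u_0,u_1,g)$, (E) has a unique global solution.
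\item[(iii)] For all $\Phi\in\mathcal C_\omega$, all $(u_0,u_1)$ and $g=0$, (E) has a local solution.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is the classical second order form of Osgood's criterion and makes no use of convexity. The new part is the converse. It says that convexity allows no weaker modulus if one wants solutions for \emph{all} data.

Convexity does produce solutions for \emph{many} data. The next two theorems assume neither compactness nor any modulus of continuity.

\begin{theorem}\label{th3}
Let $\Phi,\gamma$ and $g$ satisfy the standing assumptions. For every $(u_0,u_1)$ in a dense subset of $H\times H$, there is $T>0$ such that (E) has exactly one solution on $[0,T']$ for each $T'\in(0,T]$.
\end{theorem}

Thus, in the example of Theorem \ref{th1}, the solvable data and the unsolvable data are both dense. By contrast, there are continuous vector fields on a Hilbert space which have no integral curve at all \cite{HaJo}.

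In our last theorem the source varies in the weighted space used in \cite{BM1}. For $\alpha\ge0$, let $\mathcal D_\alpha$ be the Banach space of triples $z=(u_0,u_1,g)$ with finite norm
\[
|u_0|+|u_1|+\int_0^{+\infty}(1+t)^\alpha|g(t)|\,dt .
\]

\begin{theorem}\label{th4}
Let $\Phi$ and $\gamma$ satisfy the standing assumptions and let $\alpha\ge0$. There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal D_\alpha$ such that, for every $z\in\mathcal G$, problem (E) has a global solution $u$, which is the only solution on each interval $[0,T]$. Moreover, if $z_k\to z$ in $\mathcal D_\alpha$ and $u^k$ is a solution on $[0,T]$ with data $z_k$, then $u^k\to u$ in $C^1([0,T],H)$.
\end{theorem}

Lasota and Yorke \cite{LY} proved that existence is generic when the vector field varies. In Theorem \ref{th4} the potential is fixed and arbitrary. If $\gamma(t)=K(1+t)^{-\alpha}$ with $K>0$ and $\alpha<1$, and if $\Phi$ has a minimizer, the solution given by Theorem \ref{th4} converges weakly to a minimizer by \cite[Theorem 1.1]{BM2}.

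\begin{remark}\label{rem1}
Theorem \ref{th1} carries over to \eqref{hyp} whenever the embedding $V\hookrightarrow H$ is not compact, for example when $A=-\Delta$ on $\R^N$. In that case some spectral projection $P=\mathbf 1_{[0,\lambda]}(A)$ has infinite rank. Apply Theorem \ref{th1} in $PH$ with $\varepsilon=\frac12$ and set
\[
F(u)=\tfrac12\langle(\lambda+1-A)Pu,Pu\rangle+\Psi(Pu).
\]
This function is convex and of class $C^1$ on $H$, and the total potential $\frac12\langle Au,u\rangle+F(u)$ has a minimizer. If $u$ solves \eqref{hyp} with $g=0$, then $Pu$ solves the equation of Theorem \ref{th1} with $\kappa=\lambda+1$. Hence \eqref{hyp} has no local solution for the data in $\mathcal B$, although these data lie in the domain of every power of $A$.
\end{remark}

\begin{remark}\label{rem2}
A single singular point is enough to stop a solution. Take $H=\R\times Y$ and $\Phi=\frac12|\cdot|^2+\phi$, where $\phi$ is given by Proposition \ref{pr1} below with $\varepsilon=\frac12$. Then $\Phi$ is strongly convex and of class $C^\infty$ on $H\setminus\{0\}$. For $\gamma=0$ and $g=0$, the solution starting at rest from $(-1,0)$ is $u(t)=(-\cos t,0)$ on $[0,\pi/2]$. It has no continuation beyond $\pi/2$.
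\end{remark}

\begin{remark}
The nonlinearity in Remark \ref{rem1} is nonlocal, so it gives no information on quasilinear wave equations or on obstacle problems. We also leave open whether, for every $\Phi$ and for the fixed source $g=0$, global solutions exist for a dense set of initial data.
\end{remark}

\section{Preliminary results}

This section contains two independent propositions. The first is the obstruction behind Theorem \ref{th1}. The second is the stability estimate behind Theorems \ref{th3} and \ref{th4}.

Let $Y$ be a Hilbert space with an orthonormal basis $(e_n)_{n\ge1}$. We write $P_n$ for the orthogonal projection onto the closed span of $\{e_m:m>n\}$.

\begin{proposition}\label{pr1}
Let $\varepsilon>0$ and let $\omega$ be a modulus satisfying \eqref{nonosg}. There exist $\phi\in C^1(\R\times Y)$ and a nondecreasing function $\theta:(0,\infty)\to(0,\infty)$ such that:
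\begin{enumerate}
\item[(a)] $\phi$ is of class $C^\infty$ outside the origin, and $\phi(x,y)=0$ unless $0<x<\varepsilon$;
\item[(b)] $\phi+\frac\varepsilon2|\cdot|^2$ is convex, $|\phi|+|\nabla\phi|\le\varepsilon$, and $\nabla\phi$ has modulus of continuity $\varepsilon\omega$;
\item[(c)] let $T>0$, $\kappa\ge0$, $\gamma\in L^1(0,T;\R^+)$, and let $x\in C^1([0,T])$ satisfy $x(0)=0$, $x'(0)=1$. Then there is no $y\in W^{2,1}(0,T;Y)$ with $y(0)=y'(0)=0$ and
\begin{equation}\label{ineq}
|y''+\gamma y'+\kappa y+\nabla_y\phi(x,y)|\le\theta(t)\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{enumerate}
\end{proposition}

The variable $x$ serves as a clock. It switches on a sequence of short pulses accumulating at $t=0$, much as impacts accumulate in the known examples of nonuniqueness for \eqref{brezis}. If $y$ is small, the $n$-th pulse pushes it along $e_n$. If $y$ is not small, the pulse pulls it radially towards the origin, so that it overshoots. In both cases $y$ is not small when the next pulse arrives. Hence all the pulses act radially and no coordinate of $y$ is ever excited, which is absurd. This last contradiction is of the kind used by Yorke \cite{Yo}. The overshoot is what replaces a repulsive force and makes the construction compatible with convexity.

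The profile of a pulse is given by the following lemma.

\begin{lemma}\label{le1}
There exist a constant $C_0\ge1$ and convex functions $\psi_n\in C^\infty(Y)$ with $\psi_n(0)=5$, $|\nabla\psi_n|\le1$ and $\|D^2\psi_n\|\le C_0$, such that $\nabla\psi_n$ is orthogonal to $e_m$ for $m<n$ and
\begin{align}
|\langle y,e_n\rangle|\le1&\ \Longrightarrow\ |\nabla\psi_n(y)|\ge1/\sqrt2,\label{psi1}\\
|\langle y,e_n\rangle|\le1\text{ and }|P_ny|\ge7&\ \Longrightarrow\ \nabla\psi_n(y)=P_ny/|P_ny|.\label{psi2}
\end{align}
\end{lemma}

\begin{proof}
Fix a smooth convex function $\mu$ on $\R$ with $\mu(s)=\max(s,0)$ for $|s|\ge1$. Then $0\le\mu'\le1$. Put
\[
\nu(y)=2+\mu(|P_ny|-2),\qquad\ell(y)=5+\langle y,e_n\rangle,\qquad\psi_n=\ell+\mu(\nu-\ell).
\]
These functions are smooth and convex, and their second derivatives are bounded independently of $n$. With $\lambda=\mu'(\nu-\ell)\in[0,1]$ we have
\[
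\nabla\psi_n=(1-\lambda)e_n+\lambda\nabla\nu ,\qquad\nabla\nu\in P_nY,\quad|\nabla\nu|\le1 .
\]
Suppose that $|\langle y,e_n\rangle|\le1$, so that $4\le\ell\le6$. If $\lambda>0$, then $\nu>3$, hence $|P_ny|>3$ and $\nabla\nu=P_ny/|P_ny|$. In all cases $|\nabla\psi_n|^2=(1-\lambda)^2+\lambda^2\ge\frac12$. If moreover $|P_ny|\ge7$, then $\nu-\ell\ge1$ and $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
For $0<c\le1$, the function $c\min(\omega(r),\sqrt r)$ is again a modulus satisfying \eqref{nonosg}. We may therefore assume that $\omega(r)\le\sqrt r$. For the same reason, it suffices to obtain in (b) the modulus $C\omega$, where $C$ is an absolute constant.

\smallskip
\emph{Step 1: construction.} Fix a smooth function $\beta:\R\to[0,2]$ with support in $(0,1)$ and integral $1$. Fix also a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $0<r\le\tau\le1$ consider
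\[
G_{n,r,\tau}(x,y)=\beta(x/\tau)\,\chi(|y|^2/\tau^2)\;r\psi_n(y/r).
\]
The derivatives of order $j\le2$ of the nonnegative cutoff factor are $O(\tau^{-j})$. On its support, the convex factor $r\psi_n(y/r)$ is bounded by $6\tau$, its gradient by $1$, and its Hessian by $C_0/r$. By Leibniz's rule there is an absolute constant $C_1\ge1$ such that $G=G_{n,r,\tau}$ satisfies
\begin{equation}\label{G}
|G|+|\nabla G|\le C_1,\qquad-\frac{C_1}{\tau}I\le D^2G\le\frac{C_1}{r}I .
\end{equation}
Define absolute constants $C_2,\sigma,M,N>0$ by
\[
C_2=5C_1,\qquad2C_2\sigma^2=\frac1{10C_0},\qquad M=500\,C_2^2,\qquad N=\frac{100M}{\sigma^2},
\]
and put
\[
r_n=M^{-n},\quad\omega_n=\omega(r_n),\quad L_n=\frac{\omega_n}{r_n},\quad\tau_n=\frac{\sigma}{\sqrt{L_n}},\quad p_n=\omega_n\tau_n .
\]
The numbers $r_n$, $\tau_n$ and $p_n$ are the length scale, the duration and the impulse of the $n$-th pulse. Since $p_n=\sigma\sqrt{r_n\omega_n}$ and $\omega_n\le\sqrt{r_n}$,
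\begin{equation}\label{rel}
p_n\tau_n=\sigma^2r_n,\qquad p_{n+1}\le M^{-1/2}p_n,\qquad\frac{r_n}{\tau_n}\to0,\qquad\frac{\omega_n}{\tau_n}\le\frac{r_n^{1/4}}{\sigma}.
\end{equation}
By concavity, $\omega(r)/r$ is nonincreasing. Hence $(L_n)$ is nondecreasing and
\[
\tau_n\log M\le\sigma\int_{r_n}^{r_{n-1}}\frac{dr}{\sqrt{r\omega(r)}} .
\]
Thus $\sum\tau_n<\infty$ by \eqref{nonosg}. Set $s_n=N\sum_{k>n}\tau_k$, so that $s_n\downarrow0$ and $s_{n-1}-s_n=N\tau_n$. For a large integer $n_0$ define
\[
\phi=\sum_{n\ge n_0}\phi_n,\qquad\phi_n(x,y)=\omega_n\,G_{n,r_n,\tau_n}(x-s_n,y).
\]
The supports of the $\phi_n$ are disjoint and accumulate only at the origin. By \eqref{G} and \eqref{rel}, the series converges in $C^1$, and $\sum\omega_n/\tau_n<\infty$. So (a) and the first two assertions of (b) hold if $n_0$ is large enough. Also, by \eqref{G} and the concavity of $\omega$,
\[
|\nabla\phi_n(u)-\nabla\phi_n(v)|\le2C_1\omega_n\min\Big(1,\frac{|u-v|}{r_n}\Big)\le2C_1\omega(|u-v|).
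\]
At most two indices $n$ contribute for a given pair $(u,v)$. Therefore $\nabla\phi$ has modulus $4C_1\omega$, and (b) is proved.

Finally, choose a positive nondecreasing step function $\theta$ on $(0,\infty)$ such that $\theta(2s_{n-1})\le r_n^2e^{-L_n}$ for all $n\ge n_0$.

\smallskip
\emph{Step 2: upper bounds.} Suppose that $y$ satisfies \eqref{ineq} and $y(0)=y'(0)=0$. Write
\begin{equation}\label{eqy}
y''+\gamma y'+\kappa y+\nabla_y\phi(x,y)=h,\qquad|h|\le\theta .
\end{equation}
After decreasing $T$, we may assume that $T\le1$ and $\frac12\le x'\le\frac32$. In the rest of the proof $n$ is sufficiently large, and $o(\cdot)$ refers to $n\to\infty$. Define $t_n<t_n^*<t_{n-1}$ by $x(t_n)=s_n$ and $x(t_n^*)=s_n+\tau_n$. Then $t_n\le2s_n$ and
\[
t_n^*-t_n\le2\tau_n,\qquad t_{n-1}-t_n\le2N\tau_n,\qquad t_{n-1}-t_n^*\ge\tfrac12N\tau_n .
\]
The force $\nabla_y\phi(x,y)$ vanishes on $[t_n^*,t_{n-1}]$, and
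\begin{equation}\label{h}
\int_0^{t_{n-1}}|h|\,dt\le r_n^2e^{-L_n}=o(p_n).
\end{equation}
Let $m_n$ be the maximum of $|y'|$ on $[0,t_{n-1}]$. The integral of $|\gamma y'+\kappa y|$ over this interval is at most $o(1)m_n$. Integrating \eqref{eqy}, we get
\[
m_n\le o(1)m_n+o(p_n)+2C_1\sum_{k\ge n}p_k .
\]
As $\sum_{k\ge n}p_k\le2p_n$, it follows that $m_n\le C_2p_n$. Consequently
\begin{gather}
|y(t_n)|\le\sum_{k>n}2N\tau_k\,C_2p_k=200\,C_2M\sum_{k>n}r_k\le400\,C_2r_n,\label{up}\\
|y(t)-y(t_n)|\le2C_2\sigma^2r_n=\frac{r_n}{10C_0}\quad\text{for }t\in[t_n,t_n^*].\label{disp}
\end{gather}
In particular $|y|\le Mr_n=r_{n-1}=o(\tau_n)$ on $[t_n,t_n^*]$. The cutoff $\chi$ is therefore inactive along the trajectory:
\begin{equation}\label{force}
\nabla_y\phi(x,y)=\omega_n\,\beta\Big(\frac{x-s_n}{\tau_n}\Big)\nabla\psi_n\Big(\frac{y}{r_n}\Big)\quad\text{on }[t_n,t_n^*].
\end{equation}

\smallskip
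\emph{Step 3: a lower bound.} Only the pulses of index $k>n$ act on $[0,t_n]$, and by \eqref{force} their forces lie in $P_nY$. On that interval $w=(I-P_n)y$ thus solves $w''+\gamma w'+\kappa w=(I-P_n)h$ with zero data. By \eqref{h}, $|w(t_n)|=O(r_n^2)$. With \eqref{disp} this gives
\begin{equation}\label{low}
|(I-P_n)y|\le r_n\quad\text{on }[t_n,t_n^*].
\end{equation}
By \eqref{psi1}, the vector $\nabla\psi_n(y(t_n)/r_n)$ has norm at least $1/\sqrt2$. By \eqref{disp}, $\nabla\psi_n(y(t)/r_n)$ stays within $\frac1{10}$ of this vector on $[t_n,t_n^*]$. Since $x'(t)\to1$ as $t\to0$, the integral of $\beta((x-s_n)/\tau_n)$ over $[t_n,t_n^*]$ is $(1+o(1))\tau_n$. As $\frac1{\sqrt2}-\frac1{10}>\frac35$, the vector
\[
I_n=\int_{t_n}^{t_n^*}\nabla_y\phi(x,y)\,dt
\]
satisfies $|I_n|\ge\frac35p_n$.

On the other hand, $|y'(t_n)|\le m_{n+1}\le C_2M^{-1/2}p_n\le p_n/20$. Integrating \eqref{eqy} from $t_n$, we obtain
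\[
|y'(t)+I_n|\le\frac{p_n}{20}+o(p_n)\le\frac{p_n}{10}\quad\text{for }t\in[t_n^*,t_{n-1}].
\]
It follows that
\[
|y(t_{n-1})-y(t_n^*)|\ge\frac{p_n}2\cdot\frac{N\tau_n}2=25\,r_{n-1}.
\]
Since $|y(t_n^*)|\le r_{n-1}$, we have shown that
\begin{equation}\label{big}
|y(t_n)|\ge24\,r_n\quad\text{for all large }n .
\end{equation}

\smallskip
\emph{Step 4: the contradiction.} By \eqref{big}, \eqref{disp} and \eqref{low}, $|P_ny|\ge7r_n$ on $[t_n,t_n^*]$. By \eqref{psi2} and \eqref{force}, the force on this interval equals $c(t)P_ny$, where $c$ is a scalar function with $0\le c\le L_n$. Fix a large $n$. On $(0,t_n]$, equation \eqref{eqy} now reads
\[
y''+\gamma y'+\kappa y+B(t)y=h,
\]
where $B(t)=c(t)P_k$ on $[t_k,t_k^*]$ for $k>n$, and $B(t)=0$ elsewhere.

Let $j>n$. The operator $B(t)$ commutes with $P_j$, so $w=(I-P_j)y$ satisfies
\[
w''+\gamma w'+\kappa w+B(t)(I-P_j)w=(I-P_j)h,\qquad w(0)=w'(0)=0 .
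\]
Here $B(t)(I-P_j)=0$ for $t\le t_j$. The coefficients of this equation are therefore integrable on $(0,t_n)$, and Gronwall's inequality applies to $|w|+|w'|$. Since $\|B\|\le L_k$ on $[t_k,t_n]$ and $t_n\le1$, it yields, together with \eqref{h},
\[
|(I-P_j)y(t_n)|\le C\sum_{k>n}e^{L_k}\int_{t_k}^{t_{k-1}}|h|\,dt\le C\sum_{k>n}r_k^2\le Cr_n^2,
\]
where $C=\exp(1+\kappa+\|\gamma\|_{L^1})$. Letting $j\to\infty$, we get $|y(t_n)|\le Cr_n^2$. This contradicts \eqref{big}.
\end{proof}

We turn to the tools for the existence theorems. Put $\rho(t)=\exp\int_0^t\gamma(s)ds$, which is nondecreasing and at least $1$. We equip $W^{1,1}(0,T;H)$ with the norm $\|v\|_T=|v(0)|+\int_0^T|v'|\,dt$, which dominates the uniform norm. For $z=(u_0,u_1,g)$ and $v\in W^{1,1}(0,T;H)$ define
\begin{gather*}
R_v(t)=\rho(t)v'(t)-u_1+\int_0^t\rho\,\big(\nabla\Phi(v)-g\big)\,ds,\\
\Delta_T(v,z)=|v(0)-u_0|+\int_0^T|R_v|\,dt .
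\end{gather*}
The defect $\Delta_T(v,z)$ vanishes if and only if $v$ is a solution of (E) on $[0,T]$. It is Lipschitz continuous in $z\in\mathcal D_\alpha$, uniformly in $v$. It is also continuous in $v$. Indeed, $v([0,T])$ is compact, so uniform convergence $v_k\to v$ implies uniform convergence $\nabla\Phi(v_k)\to\nabla\Phi(v)$. We also write
\[
D(x,\xi)=\Phi(x+\xi)-\Phi(x)-\langle\nabla\Phi(x),\xi\rangle\ge0 .
\]

The next proposition says that a trajectory is stable as soon as the \emph{time average} of $\Phi$ along its translates has a quadratic upper bound. No pointwise bound on the Hessian is needed.

\begin{proposition}\label{pr2}
Let $T,\Lambda,\delta>0$ and $0\le\eta\le\frac{\delta}{10}e^{-8\Lambda T}$. Let $v,w\in W^{1,1}(0,T;H)$ satisfy $\Delta_T(v,z)+\Delta_T(w,z)\le\eta$ and
\begin{equation}\label{S}
\int_0^T\rho(t)D(v(t),\xi)\,dt\le\Lambda(|\xi|^2+\eta^2)\quad\text{whenever }|\xi|\le\delta .
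\end{equation}
Then $\|w-v\|_T\le(1+10\Lambda Te^{8\Lambda T})\,\eta$.
\end{proposition}

\begin{proof}
Set $d=w-v$ and
\[
Q(t)=\int_0^t\rho\,\big(\nabla\Phi(w)-\nabla\Phi(v)\big)\,ds,\qquad q(t)=\max_{[0,t]}|Q| .
\]
Since $\rho d'+Q=R_w-R_v$ and $\rho\ge1$,
\begin{equation}\label{dq}
\|d\|_t\le\eta+\int_0^tq\,ds .
\end{equation}
Using the convexity of $\Phi$ at $w$ and then at $v$, we find
\[
\Phi(v+\xi)\ge\Phi(v)+\langle\nabla\Phi(v),d\rangle+\langle\nabla\Phi(w),\xi-d\rangle .
\]
In other words, $\langle Q',\xi-d\rangle\le\rho D(v,\xi)$. We integrate this over $[0,t]$, integrate by parts, and use $D\ge0$ and \eqref{S}. For $|\xi|\le\delta$ the result is
\begin{align*}
\langle Q(t),\xi\rangle&\le\Lambda(|\xi|^2+\eta^2)+\langle Q(t),d(t)\rangle-\int_0^t\langle Q,d'\rangle\,ds\\
&\le\Lambda(|\xi|^2+\eta^2)+2q(t)\|d\|_t .
\end{align*}
As long as $q(t)\le2\Lambda\delta$, we may take $\xi=Q(t)/(2\Lambda)$. Since $q(t)\|d\|_t$ is nondecreasing, this gives $q(t)^2\le4\Lambda^2\eta^2+8\Lambda q(t)\|d\|_t$. Hence, by \eqref{dq},
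\[
q(t)\le2\Lambda\eta+8\Lambda\|d\|_t\le10\Lambda\eta+8\Lambda\int_0^tq\,ds .
\]
Gronwall's inequality yields $q(t)\le10\Lambda\eta e^{8\Lambda T}\le\Lambda\delta$. As $q$ is continuous and $q(0)=0$, this bound holds on all of $[0,T]$. The conclusion follows from \eqref{dq}.
\end{proof}

Trajectories satisfying \eqref{S} will be found with the density theorem for proximal subgradients. See \cite{BP} and \cite[Chapter 1, Theorem 3.1]{CLSW}, and \cite{Fa} for the case of concave functions.

\begin{lemma}[Density theorem]\label{le2}
Let $S:H\to\R$ be continuous. For every $x_0$ in a dense subset of $H$, there exist $p\in H$ and $\Lambda,\delta>0$ such that
\[
S(x_0+\xi)\ge S(x_0)+\langle p,\xi\rangle-\Lambda|\xi|^2\quad\text{whenever }|\xi|\le\delta .
\]
\end{lemma}

We end the section with two lemmas on approximate solutions, in the spirit of \cite{LY}.

\begin{lemma}\label{le3}
For all $(u_0,u_1,g)$ and $\eta>0$, there is $v\in W^{2,1}_{loc}(\R^+,H)$ such that $v(0)=u_0$, $v'(0)=u_1$ and
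\[
|v''+\gamma v'+\nabla\Phi(v)-g|\le\eta\quad\text{a.e. on }\R^+ .
\]
Any solution of (E) on an interval $[0,T]$ can be extended to such a function.
\end{lemma}

\begin{proof}
A locally Lipschitz partition of unity provides a locally Lipschitz map $X:H\to H$ with $|X-\nabla\Phi|\le\eta$; see \cite{LY}. Let $v$ be the maximal solution of $v''+\gamma v'+X(v)=g$ with the given data. The energy $\mathcal E=\frac12|v'|^2+\Phi(v)-\inf\Phi$ satisfies $\mathcal E'\le(|g|+\eta)\sqrt{2\mathcal E}$, so $v'$ is bounded on bounded intervals. If the maximal time were finite, $v$ would have a limit there. Then $X(v)$ would be bounded and $v'$ would have a limit too, so $v$ could be continued. Thus $v$ is global. For the last assertion, start this construction at time $T$.
\end{proof}

For an integer $n\ge1$, let $\mathcal O_n$ be the set of $z\in\mathcal D_\alpha$ for which there is $\eta>0$ such that
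\[
\Delta_n(v,z)<\eta\ \text{ and }\ \Delta_n(w,z)<\eta\quad\Longrightarrow\quad\|v-w\|_n\le1/n .
\]
This set is open, because $\Delta_n$ is Lipschitz continuous in $z$ uniformly in $v$.

\begin{lemma}\label{le4}
The conclusions of Theorem \ref{th4} hold for every $z\in\bigcap_n\mathcal O_n$.
\end{lemma}

\begin{proof}
Call a sequence $(v_k)$ in $W^{1,1}_{loc}(\R^+,H)$ \emph{approximating} if $\Delta_n(v_k,z)\to0$ for every $n$. Lemma \ref{le3} provides such a sequence. For $n\ge T$ we have $\limsup_{k,l\to\infty}\|v_k-v_l\|_T\le1/n$. Hence every approximating sequence converges in $W^{1,1}_{loc}$, and its limit is a global solution. Interlacing two sequences shows that this limit $u$ does not depend on the sequence.

Now let $u^k$ be solutions on $[0,T]$ with data $z_k\to z$. Extend them by Lemma \ref{le3} with $\eta=1/k$. The extensions form an approximating sequence, so $u^k\to u$ uniformly on $[0,T]$. The integrated form of the equation shows that the derivatives converge uniformly as well. The case of a constant sequence gives uniqueness.
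\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{th1}]
We may assume that $H$ is separable. In the general case, one composes $\Psi$ with the projection onto a closed separable subspace of infinite dimension and takes the inverse image of $\mathcal B$.

Write $H$ as an orthogonal sum of infinite dimensional subspaces $Y_j$, $j\ge0$. We choose a dense sequence $(a_k,b_k)_{k\ge1}$ in $H\times H$ and integers $j_1<j_2<\cdots$ such that
\[
a_k,b_k\in\bigoplus_{j<j_k}Y_j,\qquad b_k\ne0,\qquad\langle a_i-a_k,b_k\rangle\ne0\ \text{ for }i<k .
\]
This is done by induction along a countable base of open sets. At each step $a_k$ has to avoid finitely many points, and $b_k$ finitely many hyperplanes. Let $\mathcal B$ be the set of these pairs.

Let $\Pi_k$ be the orthogonal projection onto $Y_{j_k}$, and put
\[
x_k(u)=\frac{\langle u-a_k,b_k\rangle}{|b_k|^2},\qquad c_k=\max(1,|b_k|^{-1}),\qquad d_{ki}=\tfrac12|b_k|\,|x_k(a_i)| .
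\]
Then $d_{ki}>0$ for $i<k$. We choose numbers $\varepsilon_k>0$ successively, and we denote by $\phi^k,\theta_k$ the functions given by Proposition \ref{pr1} for $\varepsilon_k$ and $Y=Y_{j_k}$. We take $\varepsilon_k$ so small that $c_k^2\varepsilon_k\le2^{-k}\varepsilon$ and, for all $i<k$,
\begin{equation}\label{small}
\varepsilon_k<\tfrac12|x_k(a_i)|,\qquad c_k\varepsilon_k\le2^{-k}\,\theta_i\Big(\frac{d_{ki}}{2|b_i|}\Big).
\end{equation}
Define
\[
\Psi=\sum_{k\ge1}\Psi_k,\qquad\Psi_k(u)=\phi^k(x_k(u),\Pi_ku).
\]
The affine map $u\mapsto(x_k(u),\Pi_ku)$ has Lipschitz constant $c_k$, and $\omega(c_kr)\le c_k\omega(r)$. So $\Psi_k$ satisfies (i) with $c_k^2\varepsilon_k$ in place of $\varepsilon$, and $|\nabla\Psi_k|\le c_k\varepsilon_k$. Summing over $k$ proves that $\Psi$ is of class $C^1$ and satisfies (i).

To prove (ii), suppose that $u$ is a local solution with data $(a_i,b_i)$. Put $x=x_i(u)$ and $y=\Pi_iu$. Then $x(0)=0$, $x'(0)=1$ and $y(0)=y'(0)=0$. The gradient of $\Psi_k$ takes its values in $\R b_k+Y_{j_k}$. Hence $\Pi_i\nabla\Psi_k=0$ for $k<i$, while $\Pi_i\nabla\Psi_i(u)=\nabla_y\phi^i(x,y)$. Applying $\Pi_i$ to the equation gives
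\[
y''+\gamma y'+\kappa y+\nabla_y\phi^i(x,y)=-\sum_{k>i}\Pi_i\nabla\Psi_k(u).
\]
Take $T>0$ so small that $|u(t)-a_i|\le2|b_i|t$ on $[0,T]$. For $k>i$, the first condition in \eqref{small} shows that $\Psi_k$ vanishes on the open ball of center $a_i$ and radius $d_{ki}$. So $\nabla\Psi_k(u(t))\neq0$ implies $t\ge d_{ki}/(2|b_i|)$. The second condition in \eqref{small} then gives $|\nabla\Psi_k(u(t))|\le2^{-k}\theta_i(t)$ for all $t\in(0,T]$. The right-hand side above is therefore bounded in norm by $\theta_i(t)$, which contradicts Proposition \ref{pr1}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{th1}. Assume (i) and let $\Phi\in\mathcal C_\omega$. Since $r\le\omega(r)/\omega(1)$ on $[0,1]$, replacing $\omega(r)$ by $C(r+\omega(r))$ preserves (i). So we may assume that $\nabla\Phi$ has modulus $\omega$.

Let $\Delta_n(v,z)+\Delta_n(w,z)\le\eta$ with $\eta>0$, and set $d=w-v$. Since $\rho$ is nondecreasing and at least $1$,
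\begin{equation}\label{osg}
|d'(t)|\le|R_w(t)-R_v(t)|+\int_0^t\omega(|d|)\,ds .
\end{equation}
Hence $|d|\le\zeta$, where $\zeta(t)=\eta+\int_0^t(t-s)\,\omega(|d(s)|)\,ds$. We have $\zeta'(0)=0$, $\zeta'\ge0$ and $\zeta''\le\omega(\zeta)$. Therefore $(\zeta')^2\le2\zeta\omega(\zeta)$, and
\[
\int_\eta^{\zeta(n)}\frac{dr}{\sqrt{2r\omega(r)}}\le n .
\]
By (i), $\zeta(n)\to0$ as $\eta\to0$, uniformly in $v$ and $w$. By \eqref{osg}, the same holds for $\|d\|_n$. Thus every $z\in\mathcal D_0$ belongs to every $\mathcal O_n$, and Lemma \ref{le4} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We shall minimize the action. It need not be weakly lower semicontinuous, because the potential enters it with the concave sign. The convergence of a minimizing sequence will come from Proposition \ref{pr2} instead.

Fix $(a,b)\in H\times H$ and put $L=|\nabla\Phi(a)|+1$. Let $\varepsilon>0$ be so small that $|\nabla\Phi|\le L$ on the ball $B(a,3\varepsilon)$. We look for suitable data with $|u_0-a|<\varepsilon$ and $|u_1-b|<\varepsilon$.

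The function $\Phi_L(x)=\min_{y\in H}(\Phi(y)+L|x-y|)$ is convex, $L$-Lipschitz, bounded from below, and equal to $\Phi$ on $B(a,3\varepsilon)$. At each point its graph is touched from above by a translate of the graph of $\Phi$. It is therefore Fr\'echet differentiable everywhere and, being convex, of class $C^1$. Until the last paragraph of the proof we write $\Phi$ for $\Phi_L$. Choose $T>0$ such that
\begin{equation}\label{T}
(\rho(T)-1)|b|+\int_0^T\rho\,(L+|g|)\,dt<\varepsilon,\qquad T(|b|+\varepsilon)<\varepsilon .
\end{equation}

On $W^{1,2}(0,T;H)$ consider the $C^1$ functional
\[
J(v)=\int_0^T\rho\Big(\frac12|v'|^2-\Phi(v)+\langle g,v\rangle\Big)dt-\rho(T)\langle b,v(T)\rangle ,
\]
and let $S(x)=\inf\{J(v):v(0)=x\}$. Since $\Phi$ is Lipschitz continuous, $S$ is finite. Moreover $|J(v+\xi)-J(v)|\le C|\xi|$ for constant $\xi\in H$, so $S$ is Lipschitz continuous. By Lemma \ref{le2} there are $u_0\in B(a,\varepsilon)$, $u_1\in H$ and $\Lambda>0$ such that
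\[
S(u_0+\xi)\ge S(u_0)-\langle u_1,\xi\rangle-\Lambda|\xi|^2
\]
for small $\xi$. As $S$ is Lipschitz continuous, this holds for all $\xi\in H$ after increasing $\Lambda$. The functional
\[
\tilde J(v)=J(v)-S(u_0)+\langle u_1,v(0)-u_0\rangle+2\Lambda|v(0)-u_0|^2
\]
thus satisfies $\tilde J(v)\ge\Lambda|v(0)-u_0|^2$ and $\inf\tilde J=0$. Ekeland's principle \cite{Ek} gives a sequence $(v_k)$ with $\tilde J(v_k)\to0$ and $\|\tilde J'(v_k)\|\to0$. In particular $v_k(0)\to u_0$.

Put $G_k(t)=\int_0^t\rho\,(\nabla\Phi(v_k)-g)\,ds$ and $\pi_k=u_1+4\Lambda(v_k(0)-u_0)$, so that $\pi_k\to u_1$. An integration by parts gives
\[
\tilde J'(v_k)h=\int_0^T\langle\rho v_k'+G_k-\pi_k,h'\rangle\,dt+\langle\pi_k-G_k(T)-\rho(T)b,h(T)\rangle .
\]
Here $h'\in L^2(0,T;H)$ and $h(T)\in H$ can be chosen independently. With $z=(u_0,u_1,g)$ we deduce that
\begin{equation}\label{PS}
\Delta_T(v_k,z)\to0,\qquad u_1-G_k(T)\to\rho(T)b .
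\end{equation}
Next, for constant $\xi\in H$,
\[
0\le\tilde J(v_k+\xi)=\tilde J(v_k)+\tilde J'(v_k)\xi+2\Lambda|\xi|^2-\int_0^T\rho\,D(v_k,\xi)\,dt .
\]
By Young's inequality there is a sequence of positive numbers $\eta_k\to0$ such that
\begin{equation}\label{Sk}
\int_0^T\rho\,D(v_k,\xi)\,dt\le3\Lambda(|\xi|^2+\eta_k^2)\quad\forall\xi\in H .
\end{equation}
For large $k$ and $l$, apply Proposition \ref{pr2} to $v_k$ and $v_l$, with the constant $3\Lambda$, with $\delta=1$, and with $\eta=\eta_k+\Delta_T(v_k,z)+\Delta_T(v_l,z)$. It shows that $(v_k)$ is a Cauchy sequence in $W^{1,1}(0,T;H)$. By \eqref{PS}, its limit $u$ is a solution with data $z$, and $u'(T)=b$.

Integrating the equation from $t$ to $T$ and using \eqref{T}, we get $|u'(t)-b|<\varepsilon$ on $[0,T]$. Hence $|u_1-b|<\varepsilon$, and $u$ stays in $B(a,2\varepsilon)$. So $u$ solves (E) for the original potential. Passing to the limit in \eqref{Sk}, we see that $u$ satisfies \eqref{S} for the original potential, with the constant $3\Lambda$, $\delta=\varepsilon$ and $\eta=0$. This remains true on each $[0,T']$ with $T'\le T$. Proposition \ref{pr2} with $\eta=0$ then shows that $u$ is the only solution on $[0,T']$.
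\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Set $\mathcal G=\bigcap_n\mathcal O_n$. By Lemma \ref{le4} and Baire's theorem, it suffices to show that each open set $\mathcal O_n$ is dense.

Fix $z=(u_0,u_1,g)\in\mathcal D_\alpha$ and $\eta>0$, and let $v$ be given by Lemma \ref{le3}. Since $v([0,n])$ is compact, the function
\[
S(\xi)=-\int_0^n\rho(t)\,\Phi(v(t)+\xi)\,dt
\]
is of class $C^1$ on $H$, and $\nabla\Phi(v+\xi)\to\nabla\Phi(v)$ uniformly on $[0,n]$ as $\xi\to0$. We can therefore choose a point $\xi_0$ at which the conclusion of Lemma \ref{le2} holds for $S$, and such that
\[
|\xi_0|\le\eta,\qquad\max_{[0,n]}|\nabla\Phi(v+\xi_0)-\nabla\Phi(v)|\le\eta .
\]
The vector $p$ in that lemma must be $\nabla S(\xi_0)$. With $\tilde v=v+\xi_0$, the conclusion of the lemma reads
\[
\int_0^n\rho\,D(\tilde v,\xi)\,dt\le\Lambda|\xi|^2\quad\text{whenever }|\xi|\le\delta .
\]
Define $\tilde g=\tilde v''+\gamma\tilde v'+\nabla\Phi(\tilde v)$ on $[0,n]$ and $\tilde g=g$ on $(n,\infty)$. Let $\tilde z=(u_0+\xi_0,u_1,\tilde g)$. Then $\Delta_n(\tilde v,\tilde z)=0$. By Proposition \ref{pr2} there is a constant $C$ such that $\|w-\tilde v\|_n\le C\Delta_n(w,\tilde z)$ whenever $\Delta_n(w,\tilde z)$ is small enough. Hence $\tilde z\in\mathcal O_n$.

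Finally, $|\tilde g-g|\le2\eta$ on $[0,n]$, so the distance from $\tilde z$ to $z$ in $\mathcal D_\alpha$ is at most $(1+2n(1+n)^\alpha)\eta$. Since $\eta$ is arbitrary, $\mathcal O_n$ is dense.
\end{proof}

\end{document}
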